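# What but Not When: Integrate, Redesign or Sample for Point Process Learning on Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Continuous-time graph models fit a temporal point process (TPP) to edge events, and the integral in its likelihood is often replaced by a deterministic rule to avoid sampling. This paper asks whether event times can be learned without sampling, and how many intensity evaluations are needed otherwise. The answer has three parts: i) quadrature recovers the event types but distorts the event times, and on renewal data the trapezoidal rule retains at most the mean waiting time; ii) no redesign helps, since every differentiable, deterministic proper loss that reads finitely many intensity values per sequence is blind to the total intensity; iii) with sampling, we find the exact minimax efficiency of $q$ evaluations per event. Given a pilot intensity accurate within a factor $\kappa$, it is $(q-1)/(q-1+\kappa)$ for $q\ge1+\sqrt\kappa$ and $q/(1+\sqrt\kappa)^2$ otherwise. For intensities that decay between events within a range $\kappa$, constant efficiency costs $\Theta(\log\kappa/\log\log\kappa)$ evaluations and needs no pilot.

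## 1 Introduction

### 1.1 Background and Challenges

A continuous-time model of a dynamic graph has to predict *what* kind of edge a node receives next and *when* it arrives. A TPP encodes both in its conditional intensity. The log-likelihood contains the integral of this intensity, which has no closed form for most neural networks.

EasyDGL [1], like the Transformer Hawkes process [2], considers two substitutes for the integral: Monte Carlo integration with $L$ samples per interval, and the trapezoidal rule on the event times. Its authors observe similar accuracy and keep the second, which avoids sampling. That choice raises three questions.

■ *Q1: what does a flexible model learn when quadrature replaces the integral?*

Classical error bounds concern a fixed integrand. Here the integrand is being optimized, so it can adapt to the rule.

■ *Q2: can some other deterministic loss learn the intensity from finitely many of its values?*

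Such a loss need not resemble the likelihood. It could be nonlinear, choose its evaluation points adaptively, or evaluate counterfactual histories. It could even use the digits of later timestamps as random numbers. For an unnormalized density, comparing finitely many values does remove the normalizing integral [3], so one may hope for the same here.

■ *Q3: how much statistical efficiency can a given number of evaluations buy?*

The variances of several sampling schemes are known. Deciding which is best requires a bound that holds for all schemes.

### 1.2 Approach Overview and Contributions

We study a loss through its gradient, which backpropagation places on the points where the intensity was evaluated. The contributions are as follows.

**1) The Target of Quadrature (Sec. 3).** We compute what each quadrature rule with positive weights learns. The trapezoidal rule of [1] turns every renewal process with mean gap $m$ into the one with intensity $2/(t+m)$.

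**2) Impossibility without Sampling (Sec. 4).** Every sampling-free proper loss is unchanged when the intensities of all event types are multiplied by a common local factor. Access to time derivatives of any order still leaves the worst-case efficiency at zero.

**3) Optimal Sampling (Sec. 5).** We determine the minimax efficiency over all adaptive, randomized, unbiased training rules. We also show that a fixed number of uniform samples per interval is suboptimal, and give a pilot-free rule of optimal order for decaying intensities.

## 2 Background and Problem Statement

### 2.1 Preliminaries

A sequence $x=((\tau_1,k_1),\dots,(\tau_n,k_n))$ lists the waiting times $\tau_i>0$ and types $k_i\in\{1,\dots,K\}$ of $n$ events. Let $h_i$ denote its first $i-1$ events.

A *site* $z=(h,t)$ consists of a history $h$ and an elapsed time $t\ge0$. The sites with $i-1$ past events form the set $\mathcal Z_i$, and $\mathcal Z$ is the disjoint union of $\mathcal Z_1,\dots,\mathcal Z_n$. Event $i$ occurs at the site $z_i=(h_i,\tau_i)$.

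An *intensity* is a smooth map $\boldsymbol\lambda:\mathcal Z\to(0,\infty)^K$ whose total $\lambda=\sum_k\lambda_k$ satisfies $\int_0^\infty\lambda(h,t)\,dt=\infty$ for every $h$. The total governs when an event happens, and the ratios $\pi_k=\lambda_k/\lambda$ govern its type. The law $\mathbf P_{\boldsymbol\lambda}$ of $x$ has log-density

$$R(\boldsymbol\lambda,x)=\sum_{i=1}^n\Big[\log\lambda_{k_i}(z_i)-\int_0^{\tau_i}\lambda(h_i,t)\,dt\Big].\tag{1}$$

Let $\mathcal D$ be the space of smooth, compactly supported *directions* $\psi:\mathcal Z\to\mathbb R^K$. A scalar function is identified with the direction whose $K$ components all equal it. Put $\bar\psi=\sum_k\pi_k\psi_k$. The score of the model $e^{\theta\psi}\boldsymbol\lambda$ at $\theta=0$ is

$$S_\psi=\sum_i\Big[\psi_{k_i}(z_i)-\int_0^{\tau_i}(\lambda\bar\psi)(h_i,t)\,dt\Big].$$

We write $\|\cdot\|$ for the $L^2$ norm. The standard martingale identities for counting processes [4] and Jensen's inequality give $\mathbf ES_\psi=0$ and

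$$\mathbf E\sum_i\int_0^{\tau_i}\lambda\bar\psi^2\,dt=\mathbf E\sum_i\bar\psi(z_i)^2\le\mathbf E\sum_i\psi_{k_i}(z_i)^2=\|S_\psi\|^2.\tag{2}$$

Each $\int_0^{\tau_i}\lambda\,dt$ is a unit exponential variable.

### 2.2 Problem Formulation and Notations

Let $\mathcal C$ be a class of intensities closed under $\boldsymbol\lambda\mapsto e^\psi\boldsymbol\lambda$ for $\psi\in\mathcal D$. This expresses that the model is flexible.

**Definition 1 (Proper Loss).** A *loss* is a real function $\ell(\boldsymbol\lambda,x)$, measurable in $x$, that is differentiable in the following sense. For $\boldsymbol\lambda\in\mathcal C$ and $\psi_1,\psi_2\in\mathcal D$, the map $\theta\mapsto\ell(e^{\theta_1\psi_1+\theta_2\psi_2}\boldsymbol\lambda,x)$ is $C^1$, and near $\theta=0$ its gradient has a $\mathbf P_{\boldsymbol\lambda}$-integrable bound. The loss is *proper* if

$$\mathbf E_{\boldsymbol\lambda}[\ell(\boldsymbol\mu,x)-\ell(\boldsymbol\lambda,x)]\ge0\qquad\text{for all }\boldsymbol\lambda,\boldsymbol\mu\in\mathcal C.$$

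Its gradient at $\boldsymbol\lambda$ is $G_\psi=\frac{d}{d\theta}\ell(e^{\theta\psi}\boldsymbol\lambda,x)|_{\theta=0}$.

**Definition 2 (Sampling-free Loss).** A loss is *sampling-free of order $d$* if, at every $\boldsymbol\lambda\in\mathcal C$,

$$G_\psi=\sum_{j=0}^d\sum_{k=1}^K\int\partial_t^j\psi_k(z)\,W_{j,k}(x,dz).\tag{3}$$

Here each $W_{j,k}(x,\cdot)$ is a finitely supported signed measure, measurable in $x$, with square-integrable total variation. When no order is stated, $d=0$.

By the chain rule, a differentiable deterministic program that reads finitely many intensity values has a gradient of the form (3) with $d=0$. The sites, their number and their weights may depend on $\boldsymbol\lambda$ and on the whole sequence. No continuity in $x$ is assumed.

**Definition 3 (Training Rule).** A *training rule* sees $x$ and an independent random seed, and adaptively queries finitely many sites. A query returns all $K$ intensities at that site, with any derivatives. The rule outputs a linear functional $\psi\mapsto G_\psi$ that is zero whenever $\psi$ vanishes near all queried sites.

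Suppose the data and the answers both come from $\boldsymbol\lambda$. The rule is *unbiased at* $\boldsymbol\lambda$ if $\mathbf EG_\psi=0$ for all $\psi\in\mathcal D$. Its *cost at* $\boldsymbol\lambda$ is the expected number of queries divided by $n$.

**Definition 4 (Efficiency).** For a gradient or a training rule, let

$$\operatorname{eff}(\psi)=\frac{(\mathbf E[G_\psi S_\psi])^2}{\|G_\psi\|^2\|S_\psi\|^2},\qquad \operatorname{Eff}(\boldsymbol\lambda)=\inf_{0\ne\psi\in\mathcal D}\operatorname{eff}(\psi),$$

with $\operatorname{eff}(\psi)=0$ if $\|G_\psi\|$ is zero or infinite.

This is the ratio of Godambe information [5] to Fisher information. Under the usual asymptotic conditions, efficiency $1/2$ means that twice as many sequences are needed as with the exact likelihood. If $\mathbf E[G_\psi\mid x]=-S_\psi$, then

$$\operatorname{eff}(\psi)=\frac{\|S_\psi\|^2}{\|S_\psi\|^2+\mathbf E\operatorname{Var}(G_\psi\mid x)}.\tag{4}$$

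### 2.3 Related Works

#### 2.3.1 Deterministic Objectives

Quadrature for point process likelihoods is classical [6], and the trapezoidal rule remains an option in recent software [7]. Cox's partial likelihood [8] avoids the integral by discarding the baseline intensity. Score matching avoids it by differentiating in time, with suitable boundary corrections [9].

The closest theory concerns local scoring rules for densities and mass functions. Bernardo [10] characterized the logarithmic score. Parry, Dawid and Lauritzen treated rules that use derivatives [11] or finitely many neighboring outcomes [3]. Intensities behave differently, because the ratio of the densities at two waiting times still contains an integral.

#### 2.3.2 Randomized Objectives

Random dummy points appear in estimating equations [12], neural TPPs [13], logistic regression [14] and noise-contrastive estimation [15], [16]. The efficiency $r/(r+1)$ for $r$ controls per event is familiar from [15] and from nested case-control sampling [17]. These works analyze particular estimators or families. To our knowledge, neither the impossibility theorem nor the bounds over all adaptive rules were known. Table 1 summarizes the resulting picture.

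**Table 1.** Objectives for a flexible intensity model.

| Objective | Random | Evaluations per event | Worst-case efficiency |
|---|---|---|---|
| Quadrature | No | Finite | Wrong target (Prop. 1) |
| Any proper loss on values | No | Finite | Blind to time (Thm. 1) |
| Any proper loss with time derivatives | No | Finite | $0$ (Cor. 1) |
| $L$ uniform samples per interval | Yes | $L+1$ | At most $L/(L+4)$ (Prop. 2) |
| Poisson probes from a pilot | Yes | $q$ | Minimax optimal (Thm. 2) |
| Algorithm 1, decaying intensity | Yes | At most $r+2+\ln\kappa$ | At least $r/(r+1)$ (Thm. 3) |

## 3 Integrating: The Target of a Quadrature Rule

Let $\boldsymbol\lambda$ be the true intensity and $\boldsymbol\mu$ a candidate. A quadrature rule has nodes $c_j\in[0,1]$, not all zero, and weights $w_j>0$. It replaces the $i$-th integral in $R(\boldsymbol\mu,x)$ by $\tau_i\sum_jw_j\mu(h_i,c_j\tau_i)$.

Apart from terms at $t=0$, the expected objective is an integral over sites of a function of $\boldsymbol\mu(z)$. We call the pointwise maximizer $\hat{\boldsymbol\lambda}$ the *target* of the rule.

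The trapezoidal rule has two readings, since the intensity jumps at events. The left endpoint can take the value just after the previous event, $\mu(h_i,0)$. It can also take the value just before it, $\mu(z_{i-1})$, as the convention for histories in [1] suggests. For the second reading we put $z_0=(h_1,0)$.

**Proposition 1.** *Suppose the waiting times have finite means. Let $f$ be the density of $\tau_i$ given $h_i=h$.*

*(a) The target of a quadrature rule is*

$$\hat\lambda_k(h,t)=\pi_k(h,t)\,\frac{f(t)}{t\sum_{c_j>0}w_jc_j^{-2}f(t/c_j)}.\tag{5}$$

*Its total is not integrable near $t=0$. For the first reading of the trapezoidal rule, $\hat\lambda_k=2\pi_k/t$.*

*(b) For the second reading, with $\tau_{n+1}=0$, the target at $z=(h,t)\in\mathcal Z_i$ is*

$$\hat\lambda_k(z)=\frac{2\pi_k(z)}{t+\mathbf E[\tau_{i+1}\mid z_i=z]}.$$

*Proof.* For $c>0$, a change of variables gives

$$\mathbf E[\tau_i\,\mu(h,c\tau_i)\mid h_i=h]=\int_0^\infty\mu(h,t)\,tc^{-2}f(t/c)\,dt.$$

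The integrand of the expected objective is therefore $\sum_k[f\pi_k\log\mu_k-F\mu_k]$, where $F$ is the denominator in (5). Its maximizer is (5). Since $f$ is continuous and $f(0)>0$, we have $t\hat\lambda(h,t)\to1/\sum_{c_j>0}w_jc_j^{-2}>0$ as $t\to0$. The trapezoidal rule has one positive node, $c=1$, with weight $1/2$.

In (b), the coefficient of $\mu(z_i)$ in the objective is $-(\tau_i+\tau_{i+1})/2$. Condition on $z_i$ and maximize in the same way. ∎

The type probabilities are correct in every case. The timing is not: the first reading returns $2/t$ for all data. On renewal data with mean gap $m$, the second returns $2/(t+m)$ for $i<n$. This is a Pareto-type law with the right mean and infinite variance, even when the data are Poisson.

## 4 Redesigning: Sampling-free Losses Are Blind to Time

### 4.1 Losses on Intensity Values

The partial likelihood loss $-\sum_i\log\pi_{k_i}(z_i)$ is sampling-free and proper, and it identifies the type probabilities. It ignores the total intensity. Our main theorem shows that every sampling-free proper loss must do the same.

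**Theorem 1 (What but Not When).** *Let $\ell$ be a sampling-free proper loss. For every $\boldsymbol\lambda\in\mathcal C$ and every scalar $g\in\mathcal D$,*

$$\ell(e^g\boldsymbol\lambda,x)=\ell(\boldsymbol\lambda,x)\qquad\text{for almost every }x.$$

The proof is in Appendix A. Its idea is that propriety makes the Hessian of the expected loss symmetric, whereas survival is asymmetric. Raising the intensity at one time makes later outcomes rarer and leaves earlier ones unaffected. This produces a jump across the diagonal of the Hessian, which finitely many evaluations cannot cancel. The jump must then vanish, and positive semidefiniteness forces the whole timing part to vanish with it.

### 4.2 Losses on Time Derivatives

Score matching escapes Theorem 1 because the logarithmic derivative of the waiting-time density, $\partial_t\log\lambda-\lambda$, is local. No loss of this kind can be uniformly efficient, however.

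**Corollary 1.** *A proper loss that is sampling-free of any order has $\operatorname{Eff}(\boldsymbol\lambda)=0$ at every $\boldsymbol\lambda\in\mathcal C$.*

*Proof.* If all weights of positive order vanish almost surely at $\boldsymbol\lambda$, Appendix A.2 gives $G_g=0$ for scalar $g$, and we are done. Otherwise let $d\ge1$ be the highest order present. Choose a type $k$ and a scalar $\chi\in\mathcal D$, supported in one Euclidean component of $\mathcal Z$, such that $\chi W_{d,k}\ne0$ with positive probability.

Let $\psi$ have the single nonzero component $\psi_k(z)=\chi(z)\cos(\langle\xi,z\rangle/\varepsilon+\vartheta)$. Here $\xi$ is standard Gaussian with elapsed-time coordinate $\xi_t$, and $\vartheta$ is an independent uniform phase. As $\varepsilon\to0$, the lower-order terms of $\varepsilon^dG_\psi$ vanish. Cross terms between distinct sites vanish by the Riemann–Lebesgue lemma. By dominated convergence,

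$$\varepsilon^{2d}\,\mathbf E_{\xi,\vartheta}\|G_\psi\|^2\to\tfrac12\,\mathbf E[\xi_t^{2d}]\;\mathbf E\sum_z\chi(z)^2W_{d,k}(x,\{z\})^2>0.$$

Meanwhile $\|S_\psi\|$ stays bounded by (2). Hence there are directions $\psi^{(m)}$ with $\|G_{\psi^{(m)}}\|=1$ and $\|S_{\psi^{(m)}}\|\to0$.

Along a subsequence, $G_{\psi^{(m)}}$ converges weakly in $L^2$ to some $Y$. Choose $0\ne\phi\in\mathcal D$ with $\mathbf E[YS_\phi]=0$, and choose $a_m\to\infty$ with $a_m\|S_{\psi^{(m)}}\|\to0$. Then

$$\operatorname{eff}(\phi+a_m\psi^{(m)})\to\frac{(\mathbf E[YS_\phi])^2}{\|S_\phi\|^2}=0.\qquad∎$$

## 5 Sampling: The Price of an Evaluation Budget

### 5.1 A Fixed Number of Samples per Interval

The Monte Carlo option in [1] estimates each integral from $L$ independent uniform points of its interval. Put $m(h,t)=\mathbf E[\tau_i\mid h_i=h,\ \tau_i>t]$ and $\Gamma=\operatorname{ess\,sup}_z\lambda(z)m(z)$.

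**Proposition 2.** *This rule has $\operatorname{Eff}(\boldsymbol\lambda)=L/(L+\Gamma)$. Every intensity has $\Gamma\ge4$, with equality for $\lambda=2/(t+1)$. If $\lambda$ is bounded away from zero, then $\Gamma=\infty$.*

*Proof.* Formula (4) applies, with

$$\operatorname{Var}(G_\psi\mid x)=\frac1L\sum_i\Big[\tau_i\int_0^{\tau_i}(\lambda\bar\psi)^2dt-\Big(\int_0^{\tau_i}\lambda\bar\psi\,dt\Big)^2\Big].$$

By Fubini's theorem, the first terms in the brackets have total expectation $A(\psi)=\mathbf E\sum_i(\lambda m\bar\psi^2)(z_i)$. This is at most $\Gamma\|S_\psi\|^2$ by (2), so $\operatorname{Eff}\ge L/(L+\Gamma)$.

Conversely, for $\Gamma'<\Gamma$ some scalar $g\in\mathcal D$ has $A(g)>\Gamma'\|S_g\|^2$. If $A(g)=\infty$, then $\operatorname{eff}(g)=0$. Otherwise replace $g$ by $g\cos(\omega t)$ and let $\omega\to\infty$. Both $A$ and $\|S\|^2$ are halved in the limit, while the squared integrals tend to zero. Thus $\operatorname{Eff}\le L/(L+\Gamma')$.

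Suppose $\Gamma<4$, and fix a history on which $\lambda m\le\Gamma$. We have $\partial_tm=\lambda(m-t)$, so $y=m/t>1$ satisfies

$$t\,\partial_ty\le\Gamma(1-1/y)-y\le\Gamma-2\sqrt\Gamma<0.$$

This forces $y\to-\infty$, a contradiction. For $\lambda=2/(t+1)$ we have $m=2t+1$, and so $\Gamma=4$. The last claim follows from $m\ge t$. ∎

For homogeneous Poisson data, then, no fixed $L$ gives a uniform guarantee. Long intervals receive too few samples.

### 5.2 The Minimax Rule with a Pilot

Let $\boldsymbol\nu$ be a known pilot intensity. For $\kappa\ge1$, let $\mathcal C_\kappa$ contain all intensities whose total satisfies $\nu\le\lambda\le\kappa\nu$.

Keep each event independently with probability $p$. On each interval $(0,\tau_i)$, draw Poisson *probes* at rate $r\nu(h_i,t)$. Following the dummy-point construction of [12], set

$$\ell(\boldsymbol\mu)=-\frac1p\sum_{i\text{ kept}}\log\mu_{k_i}(z_i)+\sum_{z\text{ probe}}\frac{\mu(z)}{r\nu(z)}.\tag{6}$$

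The average of (6) over the seed is $-R(\boldsymbol\mu,x)$.

**Theorem 2 (Exact Minimax Efficiency).** *Let $q>0$. Among training rules that are unbiased and cost at most $q$ throughout $\mathcal C_\kappa$, the largest possible value of $\inf_{\boldsymbol\lambda\in\mathcal C_\kappa}\operatorname{Eff}(\boldsymbol\lambda)$ is*

$$e^*(q,\kappa)=\begin{cases}\dfrac{q}{(1+\sqrt\kappa)^2},&q\le1+\sqrt\kappa,\\[3mm]\dfrac{q-1}{q-1+\kappa},&q\ge1+\sqrt\kappa.\end{cases}$$

*It is attained by the gradient of (6) with $p=\min\{1,q/(1+\sqrt\kappa)\}$ and $r=q-p$.*

The proof is in Appendix B. Adaptive queries, derivatives and contrastive losses cannot improve this value. With an exact pilot, 90% efficiency takes exactly ten evaluations per event. The rule of Sec. 5.1 needs $L\ge36$ even on its most favorable process.

### 5.3 Decaying Intensities without a Pilot

Theorem 2 makes constant efficiency cost $\Theta(\kappa)$ evaluations. Many intensities, including Hawkes intensities with decreasing kernels, decay between events. The last evaluation then bounds the next one, as in the thinning methods of Ogata [18] and Devroye [19]. We use their proposal scheme to estimate the gradient.

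**Algorithm 1: Self-paced Probing**

*Input:* a sequence $x$, a candidate $\boldsymbol\lambda$, and a ratio $r>0$.

1. For each interval $i$, set $s_0=0$.
2. Generate $s_j=s_{j-1}+\xi_j/(r\lambda(h_i,s_{j-1}))$ with independent unit exponentials $\xi_j$. Stop at the first point beyond $\tau_i$ and discard it. Let $J_i$ count the remaining points $s_1,s_2,\dots$.
3. Return

$$G_\psi=\sum_i\Big[-\psi_{k_i}(z_i)+\sum_{j=1}^{J_i}\frac{(\lambda\bar\psi)(h_i,s_j)}{r\lambda(h_i,s_{j-1})}\Big].$$

This is backpropagation with the probe times and denominators held fixed. Let $\mathcal C^\downarrow_\kappa$ contain the intensities whose total is nonincreasing in $t$ and lies in $[1,\kappa]$.

**Theorem 3 (Decaying Intensities).** *Let $\kappa\ge16$.*

*(a) Algorithm 1 is unbiased at every intensity. On $\mathcal C^\downarrow_\kappa$, its efficiency is at least $r/(r+1)$ and its cost is at most*

$$2+\min\Big\{r+\ln\kappa,\ (r+1)\frac{\ln\kappa}{\ln\ln\kappa}\Big\}.$$

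*(b) If a rule is unbiased and costs at most $q$ throughout $\mathcal C^\downarrow_\kappa$, then some $\boldsymbol\lambda$ in this class has*

$$\operatorname{Eff}(\boldsymbol\lambda)\le C_0\,q\,\frac{\ln\ln\kappa}{\ln\kappa},$$

*where $C_0$ is an absolute constant.*

The proof is in Appendix B.

## 6 Discussion

Our results are theoretical and do not contradict the measurements in [1]. There the TPP term is a lightly weighted regularizer, and predictions are scored at a given time. Proposition 1 matters when the learned intensity is itself read as an event rate.

Theorem 1 concerns exact propriety of differentiable losses on a flexible class. It does not exclude approximate propriety, or parametric families with a closed-form integral. It also requires each loss term to involve a single sequence. For intensities bounded above and below, the inverse-intensity residual $\sum_i(1/\mu(z_i)-\tau_i)$ has mean zero at the truth, as in [20]. Its product over two independent sequences is therefore proper and sensitive to timing.

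Efficiency here is a worst case over directions. A rule tailored to one finite-dimensional model can do better on that model.

## 7 Conclusion

A sampling-free proper loss on intensity values can learn what happens next, but it cannot learn when. Random probes remove this obstruction. Their minimax efficiency is exactly $e^*(q,\kappa)$, and for decaying intensities a rule of optimal order needs no pilot.

## Appendix A: Proof of Theorem 1

Lemma 1 is a differential form of Savage's representation of proper losses [21]. Lemma 2 is the hazard transform of [22], applied one event at a time. The new step is Lemma 3.

### A.1 Preliminaries and Existing Results

Fix $\boldsymbol\lambda\in\mathcal C$ and put $B(\psi,\chi)=-\mathbf E[G_\psi S_\chi]$.

**Lemma 1.** *For a proper loss, $\mathbf EG_\psi=0$, and $B$ is symmetric and positive semidefinite on $\mathcal D$.*

*Proof.* Let $\boldsymbol\lambda_\theta=e^{\theta_1\psi_1+\theta_2\psi_2}\boldsymbol\lambda$ and $\Delta_\theta=\ell(\boldsymbol\lambda_\theta,x)-\ell(\boldsymbol\lambda,x)$. Let $\rho_\theta=d\mathbf P_{\boldsymbol\lambda_\theta}/d\mathbf P_{\boldsymbol\lambda}$. By (1) and compact support, $\rho_\theta$ and its first two derivatives are bounded uniformly in $x$ near $\theta=0$.

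Propriety says that $\theta\mapsto\mathbf E[\Delta_\theta\rho_{\theta'}]$ is minimized at $\theta=\theta'$. Hence $\mathbf E[\rho_\theta\nabla\Delta_\theta]=0$, which at $\theta=0$ gives $\mathbf EG_\psi=0$.

It follows that $H(\theta)=\mathbf E[\Delta_\theta\rho_\theta]$ has the $C^1$ gradient $\mathbf E[\Delta_\theta\nabla\rho_\theta]$. Since $\Delta_0=0$, its Hessian at zero has entries $-B(\psi_a,\psi_b)$, so $B$ is symmetric. Finally, propriety gives $H(\theta)\le0=H(0)$, so this Hessian is negative semidefinite. ∎

For a sampling-free loss, the formulas for $G_\psi$ and $S_\psi$ make sense for all bounded Borel $\psi$. Both integrate $\psi$ against random measures with square-integrable total variation. Thus $B$ is represented by a finite signed measure. Symmetry and semidefiniteness extend to bounded Borel directions, by bounded approximation almost everywhere for the marginals of its total variation.

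Define the signed measure

$$M_i=\delta_{z_i}-\delta_{h_i}\otimes\mathbf 1\{t<\tau_i\}\lambda(h_i,t)\,dt.$$

For scalar $g$ supported on $\mathcal Z_i$, we have $S_g=\int g\,dM_i$.

**Lemma 2.** *For bounded Borel $\phi$ on $\mathcal Z_i$, the variable $\phi(z_i)-\mathbf E[\phi(z_i)\mid h_i]$ equals $S_g$ for a bounded scalar $g$ supported on $\mathcal Z_i$. Every bounded centered function of $x$ equals $S_\psi$ for some bounded Borel $\psi$.*

*Proof.* Let $u(h,t)=\mathbf E[\phi(z_i)\mid h_i=h,\tau_i>t]$ and $g=\phi-u$. Then $u$ is locally absolutely continuous in $t$, with $\partial_tu=-\lambda g$. Hence

$$S_g=g(z_i)+u(z_i)-u(h_i,0)=\phi(z_i)-u(h_i,0).$$

Next, a variable $\phi(z_i,k_i)-\mathbf E[\phi(z_i,k_i)\mid z_i]$ is the score of $\psi_k=\phi(\cdot,k)-\sum_l\pi_l\phi(\cdot,l)$, because $\bar\psi=0$. Revealing $\tau_1,k_1,\tau_2,\dots$ in order writes any bounded centered function as a sum of variables of these two kinds. ∎

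We also use the Lusin–Novikov theorem [23, Theorem 18.10]: a Borel subset of a product of standard Borel spaces with countable sections is a countable union of graphs of Borel maps on Borel domains.

**Lemma 3.** *Let $V(z,\cdot)$, $z\in\mathcal Z_i$, be a measurable family of finitely supported signed measures on $\mathcal Z_i$. Suppose the total variation of $V(z_i,\cdot)$ is square-integrable. If*

$$\Xi=-\mathbf E[M_i\otimes V(z_i,\cdot)]$$

*is symmetric and positive semidefinite on bounded Borel functions, then $\Xi=0$.*

### A.2 Proof of Theorem 1

Let $W=\sum_kW_{0,k}$, so that $G_g=\int g\,dW$ for scalar $g$. Let $\mathcal F_i$ be generated by the first $i$ events. We use backward induction on the hypothesis that $\mathbf E[W\mid\mathcal F_i]$ is almost surely finitely supported. This holds for $i=n$.

Assume it holds for $i$. Then $V_i=\mathbf E[W\mid z_i]$ is an average over the $K$ values of $k_i$, so it is also finitely supported. Let $V$ be its restriction to $\mathcal Z_i$, set to zero on any exceptional null set.

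Since $M_i$ is a function of $z_i$, the measure $\Xi$ represents $B$ on scalar functions supported on $\mathcal Z_i$. Lemma 3 gives $B(g,g)=0$ for each such bounded $g$. By the Cauchy–Schwarz inequality for $B$,

$$B(g,\psi)=B(\psi,g)=0\qquad\text{for all bounded Borel }\psi.\tag{7}$$

We use the two equalities separately.

- By Lemma 2, $B(g,\cdot)=0$ makes $G_g$ orthogonal to every bounded centered variable. For $g\in\mathcal D$ it also has mean zero, so $G_g=0$ almost surely.
- By the first part of Lemma 2, $B(\psi,g)=0$ for all these $g$ gives $\mathbf E[G_\psi\mid z_i]=\mathbf E[G_\psi\mid\mathcal F_{i-1}]$. Applying this to a countable measure-determining family of scalar $\psi$ yields $\mathbf E[W\mid\mathcal F_{i-1}]=V_i$ almost surely. This is the hypothesis for $i-1$.

Summing over $i$, we obtain $G_g=0$ almost surely for every scalar $g\in\mathcal D$. So far (3) has been used only at $\boldsymbol\lambda$.

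Now apply this conclusion at $e^{\theta g}\boldsymbol\lambda$ for each $\theta\in[0,1]$. All these laws have the same null sets. By Fubini's theorem, for almost every $x$ the $C^1$ function $\theta\mapsto\ell(e^{\theta g}\boldsymbol\lambda,x)$ has zero derivative almost everywhere. It is therefore constant. ∎

### A.3 Proof of Lemma 3

The map $(h,t)\mapsto(h,\int_0^t\lambda(h,s)\,ds)$ is a Borel isomorphism of $\mathcal Z_i$. After this change of time, we may assume that $\lambda=1$ on $\mathcal Z_i$.

**Step 1: The diagonal has zero mass.** Define

$$A=\{(z,z'):V(z,\{z'\})\ne0\},\qquad D_h=\{z':\operatorname{Leb}\{t:((h,t),z')\in A\}>0\}.$$

Both are jointly measurable. Each $D_h$ is countable. Indeed, its points are atoms of the finite measure obtained by averaging the uniform distribution on the support of $V((h,t),\cdot)$ against $e^{-t}dt$, with empty supports contributing zero.

Call $(h,a)$ *ordinary* if $a>0$ and $(h,a)\notin D_h$. The event site $z_i$ is almost surely ordinary.

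Let $z=(h,t)$ and $z'=(h,a)$ be ordinary sites with the same history, such that neither $(z,z')$ nor $(z',z)$ lies in $A$. For these pairs put

$$\Phi_\varepsilon(z,z')=\varepsilon^{-1}\operatorname{sgn}(a-t)\,\mathbf 1\{|a-t|<\varepsilon\},$$

and put $\Phi_\varepsilon=0$ for all other pairs. This function is bounded and antisymmetric, so its integral against $\Xi$ is zero. It vanishes on $A$, so the atom of $M_i$ contributes nothing to that integral. Therefore

$$0=\mathbf E\sum_{z'}V(z_i,\{z'\})\int_0^{\tau_i}\Phi_\varepsilon((h_i,t),z')\,dt.\tag{8}$$

Only ordinary sites $z'=(h_i,a)$ contribute. For such a site, the excluded values of $t$ form a null set:

- only countably many sites $(h_i,t)$ are not ordinary;
- $((h_i,t),z')\in A$ only on a null set, because $z'\notin D_{h_i}$;
- $(z',(h_i,t))\in A$ for only finitely many $t$.

The inner integral in (8) thus equals

$$\varepsilon^{-1}\Big[\operatorname{Leb}\big((a-\varepsilon,a)\cap(0,\tau_i)\big)-\operatorname{Leb}\big((a,a+\varepsilon)\cap(0,\tau_i)\big)\Big].$$

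It lies in $[-1,1]$ and, since $a>0$, tends to $\mathbf 1\{a=\tau_i\}$ as $\varepsilon\to0$. Dominated convergence gives $\mathbf EV(z_i,\{z_i\})=0$. The only atom of $M_i$ is $z_i$, so

$$\Xi(\text{diagonal})=-\mathbf EV(z_i,\{z_i\})=0.$$

**Step 2: No graph has mass.** Let $\alpha:E\to\mathcal Z_i$ be a Borel map on a Borel set $E$. Take a refining sequence of finite partitions $\{C_j\}$ of $\mathcal Z_i$ that separates points, and put $E_j=\alpha^{-1}(C_j)$.

The sets $\bigcup_jE_j\times C_j$ decrease to the graph of $\alpha$. The sets $\bigcup_jC_j\times C_j$ decrease to the diagonal. By semidefiniteness and Cauchy–Schwarz,

$$\Big|\sum_j\Xi(E_j\times C_j)\Big|^2\le\Big(\sum_j\Xi(E_j\times E_j)\Big)\Big(\sum_j\Xi(C_j\times C_j)\Big).$$

The first factor is at most the total variation of $\Xi$, and the second tends to zero by Step 1. Hence the graph of $\alpha$ has zero mass.

**Step 3: The measure vanishes.** Let $P$ be the law of $z_i$, and put

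$$\bar V((h,t),\cdot)=\mathbf E[V(z_i,\cdot)\mid h_i=h,\ \tau_i>t].$$

Given $h_i$, the density and the survival function of $\tau_i$ both equal $e^{-t}$. Consequently

$$\Xi(dz,dz')=P(dz)\,[\bar V(z,dz')-V(z,dz')].$$

By the Lusin–Novikov theorem, countably many Borel maps list the atoms of $\bar V-V$. Apply Step 2 to all Borel restrictions of these maps. It follows that $\bar V(z,\cdot)-V(z,\cdot)$ has no atoms for almost every $z$.

Every atom of $\bar V((h,t),\cdot)$ lies in $D_h$. Hence the purely atomic measure $V((h,t),\cdot)$ is carried by $D_h$ for almost every $(h,t)$, and so is its average $\bar V$. Their difference is atomless and carried by a countable set, so it is zero. ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 Hiding a Change of Intensity

Both lower bounds raise the intensity in a region that the rule seldom visits.

**Lemma 4.** *Let $\boldsymbol\lambda=e^b\boldsymbol\nu$, where $b$ is smooth and scalar, $0\le b\le\ln\kappa$, and the closed support of $b$ lies in a Borel set $C\subset\mathcal Z_i$. Let $E=\{z_i\in C\}$. Let $Q$ be the event that the rule, when answered by $\boldsymbol\nu$, queries $C$. Then:*

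*(a) for $\psi\in\mathcal D$ supported in $C$, the output $G_\psi$ at $\boldsymbol\lambda$ vanishes outside $Q$;*

*(b) $d\mathbf P_{\boldsymbol\lambda}/d\mathbf P_{\boldsymbol\nu}$ is at most $\kappa$ on $E$ and at most $1$ outside $E$.*

*Proof.* For the same sequence and seed, the two runs agree until the first query in $C$. This proves (a). By (1), the likelihood ratio is $\exp\big(b(z_i)-\int_0^{\tau_i}(\lambda-\nu)\,dt\big)$, which proves (b). ∎

### B.2 Proof of Theorem 2

Minimizing $1/p+\kappa/(q-p)$ over $0<p\le1$, $p<q$, shows that

$$e^*(q,\kappa)=\max\big\{(1/p+\kappa/r)^{-1}:\ 0<p\le1,\ r>0,\ p+r\le q\big\},\tag{9}$$

with the maximizer stated in the theorem.

**Attainment.** Since $\nu\le\lambda$, the rule (6) costs at most $p+r$. Its gradient satisfies $\mathbf E[G_\psi\mid x]=-S_\psi$. By (2) and $\lambda\le\kappa\nu$,

$$\mathbf E\operatorname{Var}(G_\psi\mid x)=\Big(\frac1p-1\Big)\|S_\psi\|^2+\mathbf E\sum_i\int_0^{\tau_i}\frac{(\lambda\bar\psi)^2}{r\nu}\,dt\le\Big(\frac1p-1+\frac\kappa r\Big)\|S_\psi\|^2.$$

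Now (4) and (9) give $\operatorname{Eff}\ge e^*(q,\kappa)$.

**Converse.** Fix $0<\varepsilon<1$. Event sites have densities, so we can choose finitely many disjoint compact boxes with the following properties:

- each box $C$ lies in one $\mathcal Z_i$ and satisfies $\sup_h\int\mathbf 1_C\,\nu\,dt\le\varepsilon$;
- together they contain at least $(1-\varepsilon)n$ events in expectation under $\boldsymbol\nu$.

The probabilities under $\boldsymbol\nu$ that these boxes are queried sum to at most $qn$. So some box $C$ has $a=\mathbf P_{\boldsymbol\nu}(E)>0$ and $\mathbf P_{\boldsymbol\nu}(Q)\le q'a$, where $q'=q/(1-\varepsilon)$. Write

$$\mathbf P_{\boldsymbol\nu}(Q\cap E)=pa,\qquad\mathbf P_{\boldsymbol\nu}(Q\setminus E)=ra.$$

Then $p\le1$ and $p+r\le q'$.

Choose a scalar $g\in\mathcal D$, supported in $C$, with $0\le g\le1$ and $\mathbf P_{\boldsymbol\nu}(E,\ g(z_i)<1)\le\varepsilon a$. Put $\boldsymbol\lambda=\kappa^g\boldsymbol\nu\in\mathcal C_\kappa$. All expectations below are under $\boldsymbol\lambda$, and we may assume $0<\|G_g\|<\infty$.

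By Lemma 4, $\alpha=\mathbf P(Q\cap E)\le\kappa pa$ and $\beta=\mathbf P(Q\setminus E)\le ra$. The variable $G_g$ is centered and vanishes outside $Q$. Therefore

$$|\mathbf E[G_g\mathbf 1_E]|=\Big|\mathbf E\Big[G_g\Big(\mathbf 1_E-\frac{\alpha}{\alpha+\beta}\Big)\mathbf 1_Q\Big]\Big|\le\|G_g\|\sqrt{\frac{\alpha\beta}{\alpha+\beta}}\le\|G_g\|\sqrt{\kappa a\,e^*(q',\kappa)},$$

where the last step uses (9).

It remains to compare $S_g$ with $\mathbf 1_E$. We have

$$\mathbf 1_E-S_g=(1-g(z_i))\mathbf 1_E+Y,\qquad Y=\int_0^{\tau_i}g\lambda\,dt.$$

The first term has squared norm at most $\kappa\varepsilon a$. Also $0\le Y\le\kappa\varepsilon$ and $\mathbf EY=\mathbf Eg(z_i)\le\kappa a$. Hence $\|\mathbf 1_E-S_g\|\le2\kappa\sqrt{\varepsilon a}$.

On $\{g(z_i)=1\}$ the likelihood ratio is at least $\kappa e^{-\kappa\varepsilon}$. By (2), $\|S_g\|^2\ge\kappa e^{-\kappa\varepsilon}(1-\varepsilon)a$. Combining these bounds gives

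$$\sqrt{\operatorname{eff}(g)}\le\frac{\sqrt{e^*(q',\kappa)}+2\sqrt{\kappa\varepsilon}}{\sqrt{e^{-\kappa\varepsilon}(1-\varepsilon)}}.$$

Letting $\varepsilon\to0$ completes the proof. ∎

### B.3 Proof of Theorem 3

**(a)** Given $x$, the probes in interval $i$ form a counting process with predictable rate $\varrho(t)=r\lambda(h_i,s_{j-1})$ on $(s_{j-1},s_j]$. This rate is bounded above and away from zero on $[0,\tau_i]$. The compensation formula and the martingale isometry give

$$\mathbf E[G_\psi\mid x]=-S_\psi,\qquad\mathbf E\operatorname{Var}(G_\psi\mid x)=\mathbf E\sum_i\int_0^{\tau_i}\frac{(\lambda\bar\psi)^2}{\varrho}\,dt.$$

The first identity shows that the rule is unbiased. On $\mathcal C_\kappa^\downarrow$ we have $\varrho\ge r\lambda$, so (2) and (4) give efficiency at least $r/(r+1)$.

Interval $i$ uses $J_i+2$ queries. Let $y_j=\lambda(h_i,s_j)/\lambda(h_i,s_{j-1})$. Compensation and telescoping give

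$$\mathbf E\sum_{j\le J_i}y_j=r\,\mathbf E\int_0^{\tau_i}\lambda\,dt=r,\qquad\sum_{j\le J_i}\ln y_j\ge-\ln\kappa.$$

For $u\ge1$, sum the inequalities $uy_j\ge1+\ln u+\ln y_j$ and take expectations. This yields

$$\mathbf EJ_i\le\frac{ur+\ln\kappa}{1+\ln u}.$$

The choices $u=1$ and $u=\ln\kappa$ give the two cost bounds.

**(b)** Put $\beta=\ln\kappa>2$. Take uniform type probabilities and, for every history, the total

$$\nu(t)=1+\frac1{\beta(t+1/\kappa)}.$$

Then $\boldsymbol\nu\in\mathcal C_\kappa^\downarrow$ and $\int_0^1\nu\le3$.

The interval $(1/\kappa,1)$ contains $N=\lfloor\beta/\ln(2\beta)\rfloor\ge1$ disjoint windows $I=(a,2\beta a)$. Pairing them with the $n$ levels gives $nN$ disjoint regions. One of these, $C=\{(h,t)\in\mathcal Z_i:t\in I\}$, has $\mathbf P_{\boldsymbol\nu}(Q)\le q/N$.

Choose a smooth nondecreasing map $\sigma$ that is the identity outside a compact subset of $I$, with $\sigma(t)\le t$ and $\sigma(\beta a)\le2a$. Set $\lambda=\nu\circ\sigma$ on $\mathcal Z_i$ and $\lambda=\nu$ elsewhere, with the same type probabilities. Then $\boldsymbol\lambda\in\mathcal C_\kappa^\downarrow$, Lemma 4 applies, and

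$$\frac16\le(\beta-1)a\,\nu(2a)\le\int_I\lambda\,dt\le2\beta a\,\nu(a)\le3.$$

Let $\bar F$ be the survival function of $\tau_i$ under $\boldsymbol\lambda$. Then $\bar F(a)\ge e^{-3}$, and $v=\bar F(2\beta a)/\bar F(a)$ lies in $[e^{-3},e^{-1/6}]$.

Define $g=\bar F(2\beta a)/\bar F(t)$ on $C$ and $g=0$ elsewhere. Since $\partial_tg=\lambda g$ on $C$,

$$S_g=\begin{cases}0,&\tau_i\le a,\\ v,&\tau_i\in I,\\ v-1,&\tau_i\ge2\beta a.\end{cases}$$

Thus $\|S_g\|^2=\bar F(a)\,v(1-v)\ge c$ for an absolute constant $c>0$.

Let $G$ be any centered, square-integrable variable that vanishes outside $Q$. Since $S_g-v$ is zero on $E$ and bounded by one in absolute value, Lemma 4(b) gives

$$|\mathbf E[GS_g]|=|\mathbf E[G(S_g-v)\mathbf 1_{Q\setminus E}]|\le\|G\|\sqrt{q/N}.$$

By (2), there are scalar $g_m\in\mathcal D$ supported in $C$ with $\|S_{g_m}-S_g\|\to0$. By unbiasedness and Lemma 4(a), the last bound applies to each $G_{g_m}$ of finite norm. Hence

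$$\operatorname{Eff}(\boldsymbol\lambda)\le\limsup_m\operatorname{eff}(g_m)\le\frac{q}{cN}\le C_0\,q\,\frac{\ln\ln\kappa}{\ln\kappa}.\qquad∎$$
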